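# A short proof of the semiparametric Bernstein–von Mises theorem for Gaussian process priors

Claude

*Autonomous unpublished manuscript*

**Abstract** We give one short proof of Castillo's two Bernstein–von Mises theorems for a real parameter θ in the presence of a nuisance parameter $f$. After $f$ is shifted in the least favorable direction, the joint posterior is compared with the product of a normal law and the posterior for known θ. A single exponential moment under this product controls the total variation distance. The proof needs no truncation of the Gaussian prior, no remaining mass argument and no parametric Bernstein–von Mises computation. It uses fewer assumptions than the original and gives convergence of the joint posterior.

**Keywords** Semiparametric Bayesian inference, Bernstein–von Mises theorem, Gaussian priors, Cameron–Martin formula, Total variation

**Mathematics Subject Classification** 62G20 · 62F15

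A Bernstein–von Mises (BVM) theorem states that a posterior distribution is approximately normal, with an efficient estimator as its center and the inverse information as its variance. Credible intervals are then asymptotic confidence intervals. The parametric theory can be found in [11], Chapter 10.

With an infinite-dimensional nuisance parameter, the conclusion depends on the prior. Following work of Shen [10], Castillo [2] gave checkable conditions for convergence in total variation. They cover arbitrary nuisance priors when no information is lost, and Gaussian priors otherwise. Ghosal and van der Vaart recast the argument as Theorem 12.9 of [6]. Combined with a verification of its prior shift condition, this is the simplest earlier proof known to us, and it is the route taken in the recent papers [7, 8]. Bickel and Kleijn [1] work under different assumptions, which include a parametric rate for the marginal posterior. The Laplace transform method [3, 4] and Stein's method [9] give weak convergence, so they do not recover the statement of [2].

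The proofs in [2, 6] integrate out the nuisance parameter and approximate the resulting likelihood uniformly in θ. This requires a uniform bound on the Cameron–Martin density of the prior, which must therefore be truncated. Here we keep the nuisance parameter and compare the joint posterior directly with a product measure. The errors then only have to be small on average under that product, and this follows from Jensen's inequality.

Section 1 contains the statements and Section 2 the comparison with earlier proofs. The whole proof is in Section 3. Its only non-elementary ingredient is the Cameron–Martin formula. Section 4 concerns a misprinted sign in one assumption of [2].

We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$, and $K(P,Q)$ for the Kullback–Leibler divergence. The positive and negative parts of $x$ are $x^+$ and $x^-$. The symbols $\mathbf E$, $o_P$ and $O_P$ refer to the true law of the data. Non-measurable suprema are replaced by measurable majorants.

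## 1 Statement

### 1.1 Model, prior and posteriors

The framework is that of [2]. The observation $X^{(n)}$ has law $P^{(n)}_\eta$, with a density $p^{(n)}_\eta(x)$ that is jointly measurable in $(x,\eta)$. The parameter $\eta=(\theta,f)$ ranges over $\Theta\times\mathscr F$, where $\Theta$ is a real interval and $\mathscr F$ lies in a separable Banach space $\mathbb B$. The true value is $\eta_0=(\theta_0,f_0)$, with $\theta_0$ interior to $\Theta$. Put
$$\Lambda_n(\eta)=\log\frac{p^{(n)}_\eta}{p^{(n)}_{\eta_0}}(X^{(n)}),\qquad t=\theta-\theta_0,\qquad h=\sqrt n\,t .$$

**Prior (P).** The prior is $\Pi=\pi_\theta\otimes\pi_f$, and $\pi_\theta$ has a Lebesgue density $\lambda$ that is positive and continuous at $\theta_0$.

The factor $\pi_f$ may depend on $n$. The posterior $\Pi(\cdot\mid X^{(n)})$ is the probability measure proportional to $e^{\Lambda_n}d\Pi$. The posterior for known $\theta_0$, denoted by $\Pi^0_n$, is the one proportional to $e^{\Lambda_n(\theta_0,f)}d\pi_f(f)$.

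### 1.2 Semiparametric structure and assumptions

The differences $\eta-\eta_0$ belong to a Hilbert space $\mathbb R\times\mathscr G$ with inner product $\langle\cdot,\cdot\rangle_L$. On this space, $W_n$ is a linear form depending on the data, and $W_n(v)$ converges in law to $N(0,\|v\|_L^2)$ for each $v$. The remainder $R_n$ is defined by
$$\Lambda_n(\eta)=-\frac n2\|\eta-\eta_0\|_L^2+\sqrt n\,W_n(\eta-\eta_0)+R_n(\eta).\tag{1}$$

Let $(0,\gamma)$ be the projection of $(1,0)$ on the closed span of $\{(0,f-f_0):f\in\mathscr F\}$. Thus $\gamma$ is the least favorable direction. Set
$$u=(1,-\gamma),\qquad I=\|u\|_L^2 .$$
The efficient information $I$ is assumed positive, which is automatic when $\gamma=0$. Since $(t,f-f_0)-tu$ lies in the above span and $u$ is orthogonal to it,
$$\langle (t,f-f_0),u\rangle_L=tI,\qquad\text{and hence}\qquad \sqrt I\,|t|\le\|t,f-f_0\|_L .\tag{2}$$
The target distribution is
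$$N_n=N\Big(\theta_0+\frac{\Delta_n}{\sqrt n},\ \frac1{nI}\Big),\qquad \Delta_n=\frac{W_n(u)}{I}=O_P(1).$$

The next two conditions involve a rate $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$, measurable sets $\mathscr F_n\subset\mathscr F$, and directions $\gamma_n\in\mathbb B\cap\mathscr G$ that are specified in the theorems. Let
$$V_n=\{\eta\in\Theta\times\mathscr F_n:\ \|\eta-\eta_0\|_L\le\varepsilon_n\}.$$

**Concentration (C).** Both $a_n=1-\Pi(V_n\mid X^{(n)})$ and
$$b_n=1-\inf_{\sqrt I|t|\le\varepsilon_n}\Pi^0_n\big(g\in\mathscr F_n+t\gamma_n:\ \|0,g-f_0\|_L\le\varepsilon_n/\sqrt2\,\big)$$
are $o_P(1)$.

**Local shape (N).** For $(\theta,f)\in V_n$ we have $f+t\gamma_n\in\mathscr F$, and
$$S_n=\sup_{(\theta,f)\in V_n}\frac{|R_n(\theta,f)-R_n(\theta_0,f+t\gamma_n)|}{1+h^2}=o_P(1).$$

### 1.3 The theorems, without and with loss of information

Let $P_n$ be the posterior law of the pair $(\theta,g)$, where $g=f+(\theta-\theta_0)\gamma_n$, and let
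$$Q_n=N_n\otimes\Pi_n^0 .$$
In both cases we prove that
$$\|P_n-Q_n\|=o_P(1).\tag{3}$$
Taking first marginals gives the conclusion of [2]:
$$\sup_B\big|\Pi(B\times\mathscr F\mid X^{(n)})-N_n(B)\big|=o_P(1).\tag{4}$$

**Theorem 1** *Let $\gamma=0$. If* **(P)**, **(C)** *and* **(N)** *hold with $\gamma_n=0$, then* (3) *and* (4) *hold.*

For general $\gamma$, let $\pi_f$ be a centered Gaussian Borel measure on $\mathbb B$, carried by $\mathscr F$, with reproducing kernel Hilbert space $\mathbb H$. Suppose that $\gamma_n\in\mathbb H$ and that, for some numbers $\rho_n$,
$$\|\gamma_n\|_{\mathbb H}^2\le2n\rho_n^2,\qquad\|0,\gamma-\gamma_n\|_L\le\rho_n.\tag{5}$$

**Approximation (E).** $\sqrt n\,\varepsilon_n\rho_n\to0$ and $W_n(0,\gamma-\gamma_n)=o_P(1)$.

**Prior mass (K).** For some $c>0$,
$$\pi_f\big(f:\ K(P^{(n)}_{\eta_0},P^{(n)}_{\theta_0,f})\le cn\varepsilon_n^2\big)\ge e^{-cn\varepsilon_n^2}.$$

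**Theorem 2** *Let $\pi_f$ be Gaussian and let $\gamma_n$ satisfy* (5). *If* **(P)**, **(C)**, **(N)**, **(E)** *and* **(K)** *hold, then* (3) *and* (4) *hold.*

### 1.4 About the assumptions

Theorem 1 has the same assumptions as Theorem 1 of [2]. The assumptions of Theorem 2 follow from those of Theorem 2 of [2]:

- Conditions **(P)**, **(E)** and (5) are unchanged.
- Condition (C′) of [2] contains **(C)**, with the smaller radius $\varepsilon_n/2$ in place of $\varepsilon_n/\sqrt2$.
- Condition (C′) also contains two prior mass bounds. The one on $\pi_f$ implies **(K)**, and its restriction on the variance of the log-likelihood is not needed here. The one on $\Pi$ is not needed at all.
- Condition (N′) of [2] is **(N)** on the larger ball of radius $2\varepsilon_n$.

In the manuscript version of [2], (N′) is displayed with $f-t\gamma_n$, but the proof in Section 3.2 of that paper applies it with $f+t\gamma_n$. We use the plus sign, as do [7, 8]. Section 4 shows that this is the only possible reading, because the statement with the minus sign is false.

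## 2 Discussion

*What is borrowed.* The substitution $g=f+t\gamma_n$ and its treatment by the Cameron–Martin formula come from [2], and they are built into the assumptions. A related reparametrization is used in [1]. Expanding the likelihood ratio between $(\theta,f)$ and $(\theta_0,g)$ directly is the formulation of [6]. The lower bound on the denominator in Lemma 2 is the usual Jensen bound of [5, 6]. Lemma 1 is an elementary perturbation inequality for which we claim no priority.

*Comparison with the approach in [2, 6].* Three parts of the earlier argument disappear.

1. *Truncation.* In [2] the Cameron–Martin variable is cut off. The cutoff is justified under the full posterior by the remaining mass principle (Lemma 2 there), carried through the shift (Lemma 17 there), and removed under $\Pi^0_n$ by a second use of that principle. With Theorem 12.9 of [6], this work moves into the verification of the hypotheses; see the proofs of Corollary 2.3 and Theorem 3.5 in [8]. Here it is replaced by one moment bound under $\Pi_n^0$.
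2. *Bounds on the Bayes ratio.* The earlier argument bounds the integrated likelihood from both sides, in the numerator and in the denominator. Here the normalizing constant of the full posterior is never estimated.
3. *The parametric step.* The earlier argument ends with the convergence of a ratio of perturbed Gaussian integrals, which [2] leaves to the reader. Here the normal law is a factor of $Q_n$ from the start.

The prior mass assumptions dropped in Section 1.4 served only the first of these steps.

## 3 Proof of the main results

Throughout this section, $m=n\varepsilon_n^2$, and $n$ is large enough that $m\ge1$.

### 3.1 Two lemmas

**Lemma 1** *Let $P,Q$ be probability measures such that $dP=ke^{r}dQ$ on a measurable set $A$, for some constant $k>0$. Suppose that $|r|\le\delta T$ on $A$, where $0\le\delta\le1$ and $T\ge0$ is measurable. Then*
$$\|P-Q\|\le P(A^c)+Q(A^c)+\delta\int e^T\,dQ .$$

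*Proof* By convexity, $|e^r-1|\le e^{\delta T}-1\le\delta e^T$ on $A$. For every measurable $B$,
$$\begin{aligned}P(B)-Q(B)&\le P(A^c)+\int_A(e^r-1)^+dQ&&\text{if }k\le1,\\ Q(B)-P(B)&\le Q(A^c)+\int_A(1-e^r)^+dQ&&\text{if }k\ge1.\end{aligned}$$
Since $P$ and $Q$ have the same total mass, the supremum over $B$ of either left side is $\|P-Q\|$. □

**Lemma 2** *Assume* **(K)**. *Let $Z=Z_n$ be measurable functions of $f$, not depending on the data, with $\int e^{Z^2/4}d\pi_f\le\sqrt2$. Then $\int e^{Z^2/(4m)}d\Pi_n^0=O_P(1)$.*

*Proof* Write $\ell(f)=\Lambda_n(\theta_0,f)$, and let $\nu$ be $\pi_f$ conditioned on the set in **(K)**. Put
$$M=\int e^{Z^2/4}e^{\ell}\,d\pi_f,\qquad Y=\int\ell^-\,d\nu .$$
For each $f$ we have $\mathbf E\ell^+\le\mathbf Ee^\ell\le1$, so $\mathbf E\ell^-\le K(P^{(n)}_{\eta_0},P^{(n)}_{\theta_0,f})+1$. Fubini's theorem gives $\mathbf EM\le\sqrt2$ and $\mathbf EY\le cm+1$. Hence $M$ and $Y/m$ are $O_P(1)$.

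By **(K)** and Jensen's inequality, $\int e^\ell d\pi_f\ge e^{-cm}\int e^{-\ell^-}d\nu\ge e^{-cm-Y}$. Jensen's inequality for the concave map $x\mapsto x^{1/m}$ now gives
$$\int e^{Z^2/(4m)}d\Pi^0_n\le\Big(\frac{M}{\int e^\ell d\pi_f}\Big)^{1/m}\le(1+M)\,e^{c+Y/m}=O_P(1).\qquad\square$$

### 3.2 Proof of Theorems 1 and 2

We use the Cameron–Martin formula ([12], Lemma 3.1) in the following form. Let $\pi_f$ be centered Gaussian, let $0\ne\gamma_n\in\mathbb H$, and put $\sigma=\|\gamma_n\|_{\mathbb H}$. There is a measurable function $Z$, standard normal under $\pi_f$, such that for every real $t$ and every measurable $\varphi\ge0$,
$$\int\varphi(f+t\gamma_n)\,d\pi_f(f)=\int\varphi(g)\,e^{t\sigma Z(g)-t^2\sigma^2/2}\,d\pi_f(g).\tag{6}$$
In particular $\int e^{Z^2/4}d\pi_f=\sqrt2$. If $\gamma_n=0$, then (6) holds for any prior with $\sigma=0$ and $Z=0$. For Theorem 1 we make this choice and set $\rho_n=0$.

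Put $w=(0,\gamma-\gamma_n)$ and $\kappa_n=\sqrt m\,\rho_n$. In both theorems,
$$\|w\|_L\le\rho_n\le\kappa_n\to0,\qquad\sigma^2\le2n\rho_n^2,\qquad W_n(w)=o_P(1).$$
By **(P)**, $\omega_n=\sup_{\sqrt I|t|\le\varepsilon_n}|\log(\lambda(\theta)/\lambda(\theta_0))|$ tends to $0$. We take $n$ so large that $\omega_n<\infty$, that $\kappa_n\le\min(1,\sqrt I)$, and that $\sqrt I|t|\le\varepsilon_n$ implies $\theta\in\Theta$.

We shall apply Lemma 1 to $P_n$ and $Q_n$, with
$$A_n=\{(\theta,f+t\gamma_n):(\theta,f)\in V_n\},\qquad T(\theta,g)=1+\frac{Ih^2}4+\frac{Z(g)^2}{4m}.$$
Given $(\theta,g)$, write $f=g-t\gamma_n$ and $v=(t,f-f_0)$, so that
$$(0,g-f_0)=v-t(u+w).\tag{7}$$

*The density ratio.* By (6), applied for each $\theta$, the density of $P_n$ on $A_n$ with respect to $d\theta\,d\pi_f(g)$ is proportional to
$$\lambda(\theta)\exp\{\Lambda_n(\theta,f)+t\sigma Z(g)-t^2\sigma^2/2\}.$$
The density of $Q_n$ is proportional to
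$$\exp\{\Lambda_n(\theta_0,g)+hW_n(u)-Ih^2/2\}.$$
By (1) and (7), on $A_n$,
$$\Lambda_n(\theta,f)-\Lambda_n(\theta_0,g)=hW_n(u+w)-\sqrt n\,h\langle v,u+w\rangle_L+\frac{h^2}2\|u+w\|_L^2+R_n(\theta,f)-R_n(\theta_0,g),$$
and $\sqrt n\,h\langle v,u\rangle_L=Ih^2$ by (2). Therefore $dP_n=k_ne^{r}dQ_n$ on $A_n$, where $k_n>0$ does not depend on $(\theta,g)$ and
$$\begin{aligned}r={}&\log\frac{\lambda(\theta)}{\lambda(\theta_0)}+\{R_n(\theta,f)-R_n(\theta_0,g)\}+hW_n(w)-\sqrt n\,h\langle v,w\rangle_L\\&+\frac{h^2}2\{\|u+w\|_L^2-I\}-\frac{t^2\sigma^2}2+t\sigma Z(g).\end{aligned}$$
On $A_n$ we have $\sqrt I|t|\le\|v\|_L\le\varepsilon_n$. The first six terms are thus bounded in absolute value by, respectively,
$$\omega_n,\qquad S_n(1+h^2),\qquad|W_n(w)||h|,\qquad\kappa_n|h|,\qquad\tfrac32\sqrt I\,\kappa_nh^2,\qquad\kappa_nh^2 .$$
For the last term,
$$|t\sigma Z|\le\sqrt2\,\kappa_n\,|h|\,\frac{|Z|}{\sqrt m}\le\kappa_n\Big(h^2+\frac{Z^2}m\Big).$$
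Hence $|r|\le\delta_nT$ on $A_n$, where, for a constant $C$ depending only on $I$,
$$\delta_n=C\{\omega_n+S_n+|W_n(w)|+\kappa_n\}=o_P(1).$$

*The moment.* Under $Q_n$, the variable $h$ has law $N(\Delta_n,1/I)$ and is independent of $g$. A Gaussian integral gives
$$\int e^T dQ_n=\sqrt2\,e^{1+I\Delta_n^2/2}\int e^{Z^2/(4m)}d\Pi^0_n=O_P(1).$$
Indeed, the last integral equals $1$ in Theorem 1, and Lemma 2 bounds it in Theorem 2.

*The mass of $A_n$.* By definition, $P_n(A_n^c)=a_n$. Let $\sqrt I|t|\le\varepsilon_n/8$, and let $g$ belong to the corresponding set in the definition of $b_n$. Then $f\in\mathscr F_n$, and (7) gives
$$\|v\|_L\le\varepsilon_n/\sqrt2+2\sqrt I\,|t|\le\varepsilon_n .$$
So $(\theta,g)\in A_n$. By Fubini's theorem and Markov's inequality,
$$Q_n(A_n^c)\le b_n+N_n\big(Ih^2>m/64\big)\le b_n+64(1+I\Delta_n^2)/m .$$

On the event $\{\delta_n\le1\}$, whose probability tends to one, Lemma 1 yields
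$$\|P_n-Q_n\|\le a_n+b_n+\frac{64(1+I\Delta_n^2)}{n\varepsilon_n^2}+\delta_n\int e^TdQ_n .$$
Each term is $o_P(1)$. This proves (3), and hence (4). □

## 4 Appendix: the sign in the shape condition

This section is not used in the proof. It shows that Theorem 2 of [2] would be false if (N′) were read with $f-t\gamma_n$.

*The model.* Let $\Theta=\mathbb R$, $\mathscr F=\mathscr F_n=\mathbb R^2$ and $\eta_0=0$, with the standard normal prior on $(\theta,f_1,f_2)$. Let $J_n=[n^{-1/4},2n^{-1/4}]$. We observe $X^{(n)}=\mu_n(\eta)+\xi/\sqrt n$, where $\xi$ is standard normal in $\mathbb R^3$ and
$$\mu_n(\eta)=\begin{cases}(\theta,\ \theta+f_1,\ f_2)&\text{if }f_2\notin J_n,\\(\theta,\ \theta+f_1,\ f_1-\theta)&\text{if }f_2\in J_n.\end{cases}$$
For fixed $(s,x)\in\mathbb R\times\mathbb R^2$, the point $(s,x)/\sqrt n$ eventually falls in the first case. So the model is locally asymptotically normal along linear paths, with
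$$\|s,x\|_L^2=s^2+(s+x_1)^2+x_2^2,\qquad W_n(s,x)=s\xi_1+(s+x_1)\xi_2+x_2\xi_3 .$$
Thus $\gamma=(1,0)$ and $I=1$.

*The assumptions.* Take $\gamma_n=\gamma$, $\rho_n=n^{-1/2}$ and $\varepsilon_n=n^{-1/5}$. Then **(P)**, (5) and **(E)** hold. With $q(y)=\sqrt n\,y\xi_3-ny^2/2$,
$$R_n(\theta,f)=\mathbf 1_{J_n}(f_2)\{q(f_1-\theta)-q(f_2)\}=R_n(0,f-\theta\gamma).$$
So the shape condition with the minus sign holds with no error at all.

The Kullback–Leibler divergence and the variance of $\Lambda_n(\eta)$ are both at most $n|\mu_n(\eta)|^2\le3n|\eta|^2$. The two Kullback–Leibler neighborhoods in (C′) therefore have prior mass at least a constant times $\varepsilon_n^3$, which eventually exceeds $e^{-n\varepsilon_n^2}$.

To check concentration, fix $\xi$. The integral of $e^{\Lambda_n}d\Pi$ is $O(n^{-3/2})$ over $\{f_2\notin J_n\}$, and is of exact order $n^{-5/4}$ over $\{f_2\in J_n\}$. When $\theta=0$ is known, these orders become $O(n^{-1})$ and $n^{-3/4}$. Both posteriors thus give mass tending to one to $\{f_2\in J_n\}$.

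On that set, $|\mu_n|^2=3\theta^2+2f_1^2$. Conditionally on it, $\theta$ and $f_1$ are a posteriori independent and normal, with means $O(n^{-1/2})$ and variances $1/(3n+1)$ and $1/(2n+1)$. The conditional law of $f_1$ is the same when $\theta=0$ is known. Both posteriors therefore concentrate within distance $O(n^{-1/4})=o(\varepsilon_n)$ of the truth, and (C′) holds.

*The conclusion fails.* The marginal posterior of $\theta$ is close in total variation to a normal law with variance $1/(3n+1)$, whereas $N_n$ has variance $1/n$. Hence (4) does not hold.
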